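# Convex relaxations for box-constrained pulse design with the Bloch equations: uniform approximation and an exact limit

Claude

*Autonomous unpublished manuscript*

**Abstract** We study global optimality in the design of slice-selective refocusing pulses, a nonconvex and nonsmooth optimal control problem for the Bloch equations. The control is one real pulse subject to box constraints. The gradient is constant, relaxation is neglected, and an even, phase-insensitive slice profile is tracked in $L^2$.

In the first part we show that every such profile of finite energy and bounded variation is approximated by an explicit random pulse, provided that the duration resolves the profile. The peak of this pulse exceeds the root mean square amplitude required by the profile only by a factor that depends on the tolerance. For problems without sparsity term and with time-bandwidth product at least one, a convex problem therefore determines the global optimum up to the tolerance and a constant factor in the duration. This factor does not depend on the number or the positions of the slices.

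In the second part we include the sparsity term and fix the slices. We let the amplitude bound $\mu$ tend to zero, with duration proportional to $\mu^{-2}$ and sparsity weight proportional to $\mu$. We prove that the global optimal value converges to the value of a convex problem over power spectra. Both results yield upper and lower bounds for time-optimal pulses.

**Keywords** Bloch equations · nonsmooth optimal control · global optimization · convex relaxation · Landau–Zener formula

**Mathematics Subject Classification (2020)** 49J45 · 49M20 · 42A05 · 81Q93 · 90C26

## 1 Introduction

In this paper we investigate the global optimum of problems of the form

$$\min_{u}\ J(u):=\frac12\|P_u-\chi\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}\quad\text{s.t.}\quad |u|\le\mu\ \text{ a.e. in }(0,T).\tag{OCP}$$

Here, $u$ is a real radio-frequency pulse and $\chi$ is the characteristic function of the slices $\Omega_{\rm in}\subset\Omega$. The slice profile $P_u(x)=|b(T,x)|^2$ is given by a Cayley–Klein parameter of the Bloch equations. Details follow in Sections 2 and 3.

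Mannel and Rund [9] use (OCP) as the benchmark for their hybrid semismooth quasi-Newton method. Their runs from random initial points end in 78 different stationary points. Convergence theory as in [9, 13] does not tell how far these are from the global optimum, or what a given amplifier can achieve at all. We address both questions by means of two convex problems.

The first one replaces the box constraint by the energy bound that it implies. Theorem 1 shows that this step can be reversed at a cost that depends only on the tolerance. For $\beta=0$ and $T|\Omega_{\rm in}|\ge1$, the convex lower bound is attained up to $\varepsilon|\Omega_{\rm in}|$ by a pulse that obeys the box constraint and has duration $C_\varepsilon T$. The constant is independent of all problem data, and the pulse is obtained without solving the Bloch equations. It also follows that, at fixed tolerance, refocusing $N$ separated slices of width $\Delta$ takes a time of order
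$$\Delta^{-1}+N\Delta\mu^{-2}$$
for every symmetric arrangement of the slices, however irregular.

The second convex problem includes $\beta$ and is exact in a limit. Let the slices be fixed, $T=\tau/\mu^2$, $\beta=\beta_0\mu$, and $\mu\to0$. After rescaling, this is the limit of large time-bandwidth product at fixed amplitude. Theorem 2 identifies the limit of the global optimal values as a convex minimization over mixtures of small-tip-angle spectra. For one centered slice, and for small tolerance, the shortest pulse is then between about 7% and 17% longer than the energy bound predicts.

Optimal control has been used for pulse design since [1]. Without box constraints, pulses of least energy are provided by the Shinnar–Le Roux transform [14] and by inverse scattering [2]. A semidefinite relaxation of the energy problem is observed in [10] to be tight in most experiments. None of these methods controls the peak amplitude. The limits imposed by amplitude bounds have been explored numerically [6, 17], and peaks are reduced in practice by quadratic phases [19], phase schedules [21], and root flipping [20]. We are not aware of approximation guarantees for these techniques at large flip angles.

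Our proofs borrow from linear Fourier analysis. Random phases and truncation are classical tools for constructing bounded functions with large Fourier coefficients [7, 18], and Theorem 1 is a nonlinear result of this kind. For Theorem 2 we adopt a scheme from the recent construction of flat Littlewood polynomials [11, 12]: a bounded polynomial on a torus is evaluated along quadratic phases, and its modes are packed into disjoint frequency intervals. That work concerns a flat spectrum and the linear transform. We have to realize every admissible spectrum, preserve the control cost, and pass through the nonlinear dynamics.

Section 2 collects estimates for the Bloch equations. Section 3 contains the algorithm and the uniform approximation theorem, and Section 4 the exact limit. Section 5 applies both to time-optimal pulses, and Section 6 concludes. Appendix A proves a packing lemma.

## 2 Preliminaries

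We write $\hat u(x):=\int u(t)e^{-ixt}\,dt$, where pulses are extended by zero. The Poisson kernel is $p_y(x):=y/(\pi(x^2+y^2))$, and $\mathrm{TV}$ denotes the total variation on $\mathbb R$. The torus $\mathbb T^d:=(\mathbb R/2\pi\mathbb Z)^d$ carries normalized Haar measure, and $F_k$, $k\in\mathbb Z^d$, are the Fourier coefficients of a function $F$ on it. For $\xi\in\mathbb C$ and $\upsilon\in\mathbb R$ let
$$A(\xi,\upsilon):=\begin{pmatrix}-i\upsilon&-\bar\xi\\ \xi&i\upsilon\end{pmatrix}.$$

**Definition 1** The *propagator* of $q\in L^\infty((t_0,t_1);\mathbb C)$ is $V[q]:=V(t_1)\in SU(2)$, where $\dot V=A(q,0)V$ and $V(t_0)=I$. The first column of a matrix in $SU(2)$ is denoted by $(a,b)^T$. For a bounded real pulse $u$, the *profile* and the *dose* are
$$P_u(x):=|b|^2\ \text{ for }\ q(t)=-\tfrac i2u(t)e^{-ixt},\qquad c_u:=-\log(1-P_u).$$

This is the profile of [9] with gyromagnetic ratio and gradient scaled to one. It is even, and it is unchanged if $u$ is translated or padded with zeros. The pulse $\sigma u(\sigma\,\cdot)$ has the profile $P_u(\cdot/\sigma)$. Replacing $q$ by $-q$ changes $(a,b)$ into $(a,-b)$. For a product $V''V'$ we have

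$$b=b''a'+\overline{a''}\,b',\qquad \big||b|-|b'|\big|\le|b''|,\qquad \big||b|-|b''|\big|\le|b'|.\tag{1}$$

We use four classical facts.

- *First derivative test.* If $\phi'$ is monotone and $|\phi'|\ge\delta$ on an interval, then $|\int e^{i\phi}|\le C/\delta$.
- *Kusmin–Landau inequality* [4]. If the increments of $(\phi_m)$ are monotone and lie in $[\delta,2\pi-\delta]$, or in the negative of this interval, then $|\sum e^{i\phi_m}|\le C/\delta$.
- *Fresnel integral.* Uniformly for $x/W$ in compact subsets of $(0,1)$,
$$|W|\,\Big|\int_0^1e^{i(Wt^2/2-xt)}dt\Big|^2\to2\pi\qquad\text{as }|W|\to\infty.\tag{2}$$
- *Landau–Zener formula* [22]. For $\kappa\ne0$, the propagator of $\rho e^{i\kappa s^2/2}$ on $(-R,R)$ satisfies $|b|^2\to1-e^{-2\pi|\rho|^2/|\kappa|}$ as $R\to\infty$.

The last formula is stable under nonresonant perturbations.

**Lemma 1**

1) *If $q$ has a primitive $Q$ with $|Q|\le1$, then $|b|\le3\sup|Q|+2\int|q||Q|^2$.*

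2) *Let $q_n$ be uniformly bounded functions on intervals whose endpoints tend to $-\infty$ and $+\infty$. Suppose that $q_n\to\rho e^{i\kappa s^2/2}$ weakly on bounded intervals, where $\kappa\neq0$. Suppose also that $q_n$ has primitives bounded by $C/|s|$ on $s\ge1$ and on $s\le-1$. Then $|b_n|^2\to1-e^{-2\pi|\rho|^2/|\kappa|}$.*

*Proof* **Proof of 1):** The function $\zeta:=b-Qa$ satisfies $\dot\zeta=Q\bar q\,\zeta+Q^2\bar qa$ and $|\zeta(t_0)|=|Q(t_0)|$. Since $\operatorname{Re}(Q\bar q)=\frac12\frac d{dt}|Q|^2$, solutions of the homogeneous equation grow at most by the factor $e^{1/2}<2$. Variation of constants gives the claim.

**Proof of 2):** By 1), the propagators on $s\ge R$ and $s\le-R$ have $|b|=O(1/R)$, uniformly in $n$. The propagators on $(-R,R)$ converge to that of the weak limit by the Arzelà–Ascoli theorem. Now use (1) and let $R\to\infty$. ∎

We define the *energy* of a measurable function $P:\mathbb R\to[0,1]$ by
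$$\mathcal E(P):=-\frac2\pi\int_{\mathbb R}\log(1-P)\,dx.$$
This functional is convex. The bound $\mathcal E(P_u)\le\|u\|_{L^2}^2$ is known from the trace formula, cf. [2]. We need a version that is local in $x$. It comes from expanding $\log a$ at a complex frequency, an idea familiar from [5].

**Lemma 2** *Let $|u|\le\mu$ on $(0,T)$ and $y>\mu$. Then*
$$p_y*c_u\le\frac14\,p_y*|\hat u|^2+\frac{T\mu^4}{2y^3}.\tag{3}$$
*Moreover, $\mathcal E(P_u)\le\|u\|_{L^2}^2$ and $|P_u'|\le T$.*

*Proof* With $\tilde b:=e^{ixt}b$ and $z=x$, the equations read
$$\dot a=-\tfrac i2u\tilde b,\qquad \dot{\tilde b}=iz\tilde b-\tfrac i2ua.$$
Their solution is entire in $z$. For $z=x+iy$ we have $\frac d{dt}(|a|^2+|\tilde b|^2)=-2y|\tilde b|^2$, so $|a|\le1$ in the upper half-plane. The Poisson inequality for bounded analytic functions [3, Chapter II] yields $p_y*c_u(x)\le-\log|a(T,z)|^2$.

The quotient $r:=\tilde b/a$ satisfies $\dot r=izr-\frac i2u(1-r^2)$ and $r(0)=0$. Since $|r|$ decreases whenever $|r|=\mu/y$, we have $|r|\le\mu/y$, and $a$ does not vanish. Hence $r$ differs by at most $\mu^3/(2y^3)$ from
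$$r_0(t):=-\tfrac i2\int_0^te^{iz(t-s)}u(s)\,ds.$$
Now $-\log|a(T,z)|^2=\operatorname{Re}\int iur$ and
$$\operatorname{Re}\int iur_0=\frac14\iint u(t)u(s)e^{ix(t-s)-y|t-s|}\,ds\,dt=\frac14\,p_y*|\hat u|^2(x).$$
This proves (3). Multiplying (3) by $\pi y$ and letting $y\to\infty$ gives the energy bound. By Duhamel's formula, $e^{-ixT/2}(a,\tilde b)$ is Lipschitz in $x\in\mathbb R$ with constant $T/2$, which gives the last claim. ∎

## 3 Problem setting, algorithm, and approximation results

In this section we relax (OCP) to a convex problem and show how to return from a feasible profile to a pulse of small amplitude.

### 3.1 Problem setting and algorithm

**Assumption 1** *The data of* (OCP) *have the following properties.*

1) *$\Omega$ is a bounded interval and $\Omega_{\rm in}\subset\Omega$ has positive measure. Both sets are symmetric about the origin.*

2) *$T,\mu>0$ and $\alpha,\beta\ge0$.*

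We denote the infimum in (OCP) by $m(T)$. The convex relaxation is

$$m_c(T):=\inf\Big\{\tfrac12\|P-\chi\|_{L^2(\Omega)}^2+\tfrac\alpha2\mathcal E(P):\ P\text{ even},\ 0\le P\le1,\ |P'|\le T,\ \mathcal E(P)\le\mu^2T\Big\}.\tag{C}$$

Lemma 2 shows that $m_c(T)\le m(T)$. For the converse we superpose chirps with random phases and clip the sum. The result is scaled down until the response is nearly linear. A modulated repetition then restores the large flip angle.

**Algorithm 1: Pulse synthesis by clipped random chirps**

*Input:* even $P:\mathbb R\to[0,1]$ with $\mathcal E(P)<\infty$; $T>0$; $\eta\in(0,\frac12]$; $W\in2\pi\mathbb N$; $M\in\mathbb N$.

1. Rescale time and frequency so that $T=M$.
2. For $j\ge0$ let $c_j^\flat$ be the essential infimum of $-\log(1-P)$ on $[jW,(j+1)W)$. Let $c_j:=\min\{c_j^\flat,\log\frac1\eta\}$ if $c_j^\flat\ge\eta$, and $c_j:=0$ otherwise.
3. Let $\gamma_j:=(2Wc_j/\pi)^{1/2}$, $\nu^2:=2\sum_j\gamma_j^2$, and $K:=(2\log\frac1\eta)^{1/2}$.
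4. Draw independent uniform phases $\theta_j$ and let $G(t):=2\sum_j\gamma_j\cos(\theta_j+jWt+Wt^2/2)$ on $(0,1)$.
5. Let $w:=\max\{-K\nu,\min\{G,K\nu\}\}$.
6. For $0\le m<M$ let $\lambda_m:=\sqrt{2/M}\cos\frac{\pi m^2}{2M}$ and $u(t):=\lambda_mw(t-m)$ on $(m,m+1)$.

*Output:* $u$, scaled back to $(0,T)$.

Only finitely many $c_j$ are nonzero because $\mathcal E(P)<\infty$.

### 3.2 Linearization and amplification

The $L^1$ norm of $w$ is not bounded uniformly in the number of slices, so the usual small-tip-angle estimate is not sufficient. Instead we combine the dyadic argument of rough path theory [8] with an estimate in the frequency variable.

Let $w\in L^\infty(0,1)$ be real and $q:=-\frac i2we^{-ixt}$. For dyadic intervals $I\subset[0,1]$ define
$$X_I(x):=\int_Iq,\qquad Y_I(x):=\operatorname{Im}\iint_{s,t\in I,\ s<t}\bar q(t)q(s)\,ds\,dt,\qquad Z:=\sum_I\big(|X_I|^3+|Y_I|^{3/2}\big).$$
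We omit the index for $I=[0,1]$.

**Lemma 3** *There is an absolute constant $C$ such that for all $\lambda\in\mathbb C$ and $x\in\mathbb R$*
$$\big\|V[\lambda q]-\exp A(\lambda X,|\lambda|^2Y)\big\|\le C|\lambda|^3Z(x).$$
*Moreover, $\int_{\mathbb R}Z\le C\sum_I\|X_I\|_{L^3(\mathbb R)}^3$.*

*Proof* We prove the first estimate for any bounded complex $q$. By homogeneity we may then take $\lambda=1$. Let $E_I:=\exp A(X_I,Y_I)$, and let $I'$ and $I''$ be the left and right half of $I$. Then
$$X_I=X_{I'}+X_{I''},\qquad Y_I=Y_{I'}+Y_{I''}+\operatorname{Im}(\overline{X_{I''}}X_{I'}).$$
Since $\frac12[A(\xi'',0),A(\xi',0)]=A(0,\operatorname{Im}\overline{\xi''}\xi')$, the Baker–Campbell–Hausdorff formula gives
$$\|E_{I''}E_{I'}-E_I\|\le C\max\{|X_{I'}|,|X_{I''}|,|Y_{I'}|^{1/2},|Y_{I''}|^{1/2}\}^3$$
if the maximum is small. Otherwise the inequality holds by unitarity. The propagator on $I$ differs from $E_I$ by $O(|I|^2)$, so the ordered products of the $E_I$ over one dyadic level converge to $V[q]$. All factors are unitary, hence the errors add up to at most $CZ$.

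As a function of $x$, the double integral in $Y_I$ belongs to the Hardy space $H^2$, and its real part is $|X_I|^2/2$. Thus $Y_I$ is the Hilbert transform of $|X_I|^2/2$. The second estimate follows since this transform is bounded on $L^{3/2}$ [3, Chapter III]. ∎

**Lemma 4** *For all $R,\delta>0$ the following holds if $M$ is sufficiently large. Let $|\xi|,|\upsilon|\le R$ and $\operatorname{dist}(x,\pi\mathbb Z)\ge\delta$. Then the time-ordered product of the matrices $\exp A(\lambda_me^{-ixm}\xi,\lambda_m^2\upsilon)$, $0\le m<M$, satisfies*
$$\big||b|^2-(1-e^{-|\xi|^2})\big|\le\delta.$$

*Proof* Suppose that the claim fails along a sequence $M\to\infty$ with varying $x,\xi,\upsilon$. By periodicity and complex conjugation we may assume $x\in[\delta,\pi-\delta]$.

Replacing each factor by $\exp A(0,\lambda_m^2\upsilon)\exp A(\lambda_me^{-ixm}\xi,0)$ changes the product by $O(M^{-1/2})$. We move the diagonal factors to the left, where they do not affect $|b|$. This multiplies the $m$th off-diagonal parameter by a phase $e^{i\Theta_m}$ with $|\Theta_{m+1}-\Theta_m|\le4R/M$.

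Let $m_*:=Mx/\pi$. The remaining product is the propagator of $q_++q_-$, where
$$q_\pm(s):=2^{-1/2}\xi\,e^{i\Theta_m}e^{i(\pm\pi m^2/(2M)-xm)}\qquad\text{for }m\le m_*+s\sqrt M<m+1.$$
We apply the Kusmin–Landau inequality, using summation by parts for the factor $e^{i\Theta_m}$.

For $q_-$ the increments of the quadratic phase lie in $[-2\pi+\delta,-\delta]$. Hence all integrals of $q_-$ over intervals are $O(M^{-1/2})$. For $q_+$ the increments are $\pi(m+\frac12-m_*)/M$. Hence, for $|s|\ge1$, the integral of $q_+$ from $s$ to the endpoint on the same side of zero is $O(1/|s|)$.

Note that $|s|\le\sqrt M$. Along a subsequence, $q_+\to\rho e^{i\pi s^2/2}$ locally uniformly, where $|\rho|^2=\lim|\xi|^2/2$. Part 2) of Lemma 1 yields $|b|^2-(1-e^{-|\xi|^2})\to0$, a contradiction. ∎

### 3.3 Approximation results

By Lemma 2, a pulse of duration $T$ with profile $P$ has $\|u\|_{L^\infty}^2\ge\mathcal E(P)/T$. Our first main result is a converse that holds uniformly in $P$.

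**Theorem 1** *There is an absolute constant $C_0$, and for each $\varepsilon\in(0,\frac12]$ there are $\eta,W,M$ and $C_\varepsilon$, such that the following holds. Let $T>0$, and let $P:\mathbb R\to[0,1]$ be even with finite energy and bounded variation. Then, with probability at least $\frac12$, the output of Algorithm 1 satisfies*

1) $\|u\|_{L^\infty}^2\le C_0\log(1/\varepsilon)\,\mathcal E(P)/T$,

2) $\|u\|_{L^2}^2\le(1+\varepsilon)\,\mathcal E(P)$,

3) $\|P_u-P\|_{L^2(\mathbb R)}^2\le\varepsilon\,\mathcal E(P)+C_\varepsilon\mathrm{TV}(P)/T$.

*Proof* The three claims are invariant under rescaling, so we take $T=M$. We abbreviate $\mathcal E:=\mathcal E(P)$ and write $C$ for absolute constants. The parameters $W$ and $M$ will depend only on $\eta$.

**Step 1: Discretization.** Let $c^*$ be the even function that equals $c_j$ on $[jW,(j+1)W)$. Define $c^\flat$ in the same way, and let $P^*:=1-e^{-c^*}$ and $P^\flat:=1-e^{-c^\flat}$. Then $\|P-P^\flat\|_{L^1}\le W\,\mathrm{TV}(P)$ and $0\le P^\flat-P^*\le\min\{\eta,P\}$. Consequently,
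$$\|P-P^*\|_{L^2}^2\le2W\,\mathrm{TV}(P)+C\eta\mathcal E.\tag{4}$$
Moreover, $\nu^2=\frac2\pi\int c^*\le\mathcal E$, and $\Sigma:=\{c^*>0\}$ has measure at most $C\mathcal E/\eta$. If $c^*=0$, then $u=0$ and (4) suffices, so let $\nu>0$.

**Step 2: The spectrum of $w$.** Let $\psi(x)$ be the integral in (2). By (2) and $\|\psi\|_{L^2}^2=2\pi$ we can fix $W$ such that $\|\psi-\psi_0\|_{L^2}^2\le\eta$ for a function $\psi_0$ with $|\psi_0|=\sqrt{2\pi/W}\,\chi_{[0,W)}$. We have
$$\hat G(x)=\sum_j\gamma_j\Big(e^{i\theta_j}\psi(x-jW)+e^{-i\theta_j}\overline{\psi(-x-jW)}\Big).$$
Replacing $\psi$ by $\psi_0$ gives a function of modulus $2\sqrt{c^*}$. The variables $e^{\pm i\theta_j}$ are orthonormal, so the expected squared $L^2$ error of this replacement is at most $\eta\nu^2$.

Next, $\mathbb Ee^{2s\gamma\cos\theta}\le e^{s^2\gamma^2}$ implies $\mathbb P(|G(t)|>r)\le2e^{-r^2/(2\nu^2)}$. Integrating this bound gives
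$$\mathbb E\|G-w\|_{L^2}^2\le4\nu^2e^{-K^2/2}=4\eta\nu^2.$$
Since $X=-\frac i2\hat w$, we conclude that
$$\mathbb E\,\big\||X|-\sqrt{c^*}\big\|_{L^2}^2\le C\eta\mathcal E.\tag{5}$$

**Step 3: The nonlinear remainder.** Let $\bar\gamma:=(\frac{2W}\pi\log\frac1\eta)^{1/2}$, which bounds all $\gamma_j$. The functions $e^{ijWt}$ are orthonormal on $(0,1)$, and clipping is nonexpansive. Hence $\theta\mapsto w\in L^2(0,1)$ is Lipschitz with constant $2\bar\gamma$ for the Euclidean metric on the torus.

Let $\zeta$ be the real or imaginary part of $X_I(x)$. It is Lipschitz in $\theta$ with constant $L:=\bar\gamma|I|^{1/2}$. Its mean is zero, because adding $\pi$ to all phases changes the sign of $w$. We apply the Poincaré inequality on the torus, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$, to $\zeta$ and $\zeta^2$ and obtain
$$\mathbb E\zeta^4=\operatorname{Var}(\zeta^2)+(\mathbb E\zeta^2)^2\le5L^2\,\mathbb E\zeta^2.$$
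The Cauchy–Schwarz inequality gives $\mathbb E|\zeta|^3\le\sqrt5L\,\mathbb E\zeta^2$. By Plancherel's theorem and $\mathbb Ew(t)^2\le\nu^2$ it follows that
$$\mathbb E\|X_I\|_{L^3}^3\le C\bar\gamma\,\nu^2|I|^{3/2}.$$
This is summable over the dyadic intervals, so $\mathbb E\int Z\le C\bar\gamma\mathcal E$ by Lemma 3. Together with (5) and the Markov and Cauchy–Schwarz inequalities, we find that with probability at least $\frac12$
$$\big\||X|^2-c^*\big\|_{L^1}\le C\sqrt\eta\,\mathcal E\qquad\text{and}\qquad\int Z\le C\bar\gamma\mathcal E.\tag{6}$$
We fix phases with this property.

**Step 4: The dose of $u$.** Let $R:=\max\{1,\bar\gamma/\eta^2\}$ and
$$\Sigma':=\{x\in\Sigma:\ Z(x)\le R,\ \operatorname{dist}(x,\pi\mathbb Z)\ge\eta^3\}.$$
The set $\Sigma$ consists of intervals with endpoints in $2\pi\mathbb Z$. Hence (6) implies $|\Sigma\setminus\Sigma'|\le C\eta^2\mathcal E$.

Let $x\in\Sigma'$. Then $|X|,|Y|\le R$. By Lemma 3, the propagator of $u$ differs by at most $CRM^{-1/2}$ from the product in Lemma 4 with $\xi=X$ and $\upsilon=Y$. For large $M$ we thus have $1-P_u\le e^{-|X|^2}+2\eta^3$. Since $c^*\le\log\frac1\eta$, this implies
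$$c_u\ge\min\{|X|^2,c^*\}-2\eta^2\qquad\text{on }\Sigma'.$$
On $\Sigma\setminus\Sigma'$ we use $c^*-c_u\le\log\frac1\eta$. With (6) we arrive at $\int(c^*-c_u)^+\le C\sqrt\eta\,\mathcal E$.

The opposite bound comes from the energy. The Kusmin–Landau inequality shows that $\sum_m\lambda_m^2\to1$, so we may assume $\sum_m\lambda_m^2\le1+\eta$. Lemma 2 and (6) yield
$$\int c_u\le\frac\pi2\|u\|_{L^2}^2\le(1+\eta)\|X\|_{L^2}^2\le\int c^*+C\sqrt\eta\,\mathcal E.\tag{7}$$
Therefore
$$\|P_u-P^*\|_{L^2}^2\le\|c_u-c^*\|_{L^1}\le C\sqrt\eta\,\mathcal E.\tag{8}$$

**Step 5: Choice of $\eta$.** Let $\eta:=(\varepsilon/C)^2$ with a sufficiently large $C$. Then (7) gives 2), while (4) and (8) give 3) with $C_\varepsilon=4WM$. Claim 1) follows from $\|u\|_{L^\infty}^2\le2K^2\nu^2/M\le4\log(1/\eta)\mathcal E/T$. ∎

*Remark 1* Let $u_0$ be any bounded pulse of duration $T_0$. Its profile has exponential type $T_0$, so $\mathrm{TV}(P_{u_0})\le T_0\|P_{u_0}\|_{L^1}$ by Bernstein's inequality. Thus, for $T\ge C'_\varepsilon T_0$, Theorem 1 reproduces $P_{u_0}$ with squared error at most $2\varepsilon\|u_0\|_{L^2}^2$ and squared peak at most $C_0\log(1/\varepsilon)\|u_0\|_{L^2}^2/T$. The peak of $u_0$ does not enter.

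**Corollary 1** *For each $\varepsilon>0$ there is $K_\varepsilon\ge1$ with the following property. If Assumption 1 holds with $\beta=0$ and $T|\Omega_{\rm in}|\ge1$, then*
$$m(K_\varepsilon T)-\varepsilon|\Omega_{\rm in}|\le m_c(T)\le m(T).$$

*Proof* Only the first inequality remains to be shown. Let $\delta\in(0,1)$. The zero profile has objective value $\frac12|\Omega_{\rm in}|$ in (C). Hence there is a feasible $P$ whose value is at most $\min\{m_c(T)+\delta|\Omega_{\rm in}|,\frac12|\Omega_{\rm in}|\}$. In particular, $\|P\|_{L^2(\Omega)}^2\le4|\Omega_{\rm in}|$.

Let $\tilde P:=(P-\delta)^+\chi_\Omega$. Since $|\tilde P-\chi|\le|P-\chi|+\delta\chi$ on $\Omega$, the objective increases by at most $2\delta|\Omega_{\rm in}|$. Furthermore, $\tilde P\le1-\delta$ and $|\{\tilde P>0\}|\le4|\Omega_{\rm in}|/\delta^2$. Using $|P'|\le T$ and $T|\Omega_{\rm in}|\ge1$ we infer
$$\mathcal E(\tilde P)\le\min\{\mu^2T,\ C'_\delta|\Omega_{\rm in}|\},\qquad \mathrm{TV}(\tilde P)\le C'_\delta T|\Omega_{\rm in}|.$$

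Apply Theorem 1 to $\tilde P$ with tolerance $\varepsilon'$ and duration $KT$. The pulse is admissible if $K\ge C_0\log(1/\varepsilon')$, and
$$\|P_u-\tilde P\|_{L^2}^2\le(\varepsilon'+C_{\varepsilon'}/K)\,C'_\delta|\Omega_{\rm in}|,\qquad\tfrac\alpha2\|u\|_{L^2}^2\le\tfrac\alpha2\mathcal E(\tilde P)+\tfrac{\varepsilon'}2|\Omega_{\rm in}|.$$
Now choose $\delta$, then $\varepsilon'$, and then $K$ in terms of $\varepsilon$. ∎

## 4 The exact limit for sparse control

We now fix $\Omega$, $\Omega_{\rm in}$, $\tau>0$ and $\alpha,\beta_0\ge0$, and consider (OCP) with
$$T=\tau/\mu^2,\qquad\beta=\beta_0\mu.\tag{9}$$
Let $g(r):=\frac\alpha2r^2+\beta_0|r|$. For $\ell>0$ and measurable $v:(0,\ell)\to[-1,1]$ define
$$S_v:=\frac{|\hat v|^2}\ell,\qquad\Gamma_v:=\frac1\ell\int_0^\ell g(v)\,dt.$$
Under (9), the last two terms of $J(u)$ add up to $\tau\Gamma_{u/\mu}$. Let $\mathcal S$ be the closed convex hull of all pairs $(S_v,\Gamma_v)$ in $L^1(\Omega)\times\mathbb R$. The limit problem is the convex problem

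$$m_\infty:=\inf_{(S,\Gamma)\in\mathcal S}\ \frac12\int_{\Omega_{\rm in}}e^{-\tau S(x)/2}\,dx+\tau\Gamma.\tag{L}$$

### 4.1 Bounded pulses with many chirps

Concatenating pulses with random signs realizes a mixture of spectra only in expectation. To deliver the correct dose to almost every spin, we arrange that each spin meets essentially one resonance. The first step represents the mixture on a torus by modes that are not parallel.

**Lemma 5** *Let $v_j:(0,\ell_j)\to[-1,1]$ for $1\le j\le r$, $\ell:=\sum_j\ell_j$, and $(S,\Gamma):=\sum_j\frac{\ell_j}\ell(S_{v_j},\Gamma_{v_j})$. For each $D\in\mathbb N$ there are*

- *a measurable $F^0:\mathbb T^{1+rD}\to[-1,1]$ with $\int g(F^0)=\Gamma$,*
- *a vector $\omega^0\in\mathbb R^{1+rD}$,*
- *a finite set $\Lambda$ of pairwise linearly independent nonzero integer vectors $k$ with $F^0_k\ne0$,*

*such that, as $D\to\infty$ and for each bounded interval $B\subset(0,\infty)$,*
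$$\max_k|F_k^0|\to0,\qquad\sum_{k\notin\pm\Lambda}|F_k^0|^2\to0,\qquad\sum_{k\in\Lambda,\ k\cdot\omega^0\in B}|F_k^0|^2\to\frac1{2\pi}\int_BS.$$

*Proof* Translate the $v_j$ to consecutive subintervals of $(0,\ell)$. Let $s:=\operatorname{sign}\cos$, so that $s_0=0$ and $\max_l|s_l|=|s_{\pm1}|=2/\pi$. For $\xi\in[0,2\pi)$ and $y^1,\dots,y^r\in\mathbb T^D$ put
$$F^0(\xi,y):=\sum_jv_j\Big(\frac{\ell\xi}{2\pi}\Big)\prod_{i=1}^Ds(y_i^j-\sqrt2\,\xi),\qquad\omega^0:=\frac{2\pi}\ell(1,\sqrt2,\dots,\sqrt2).$$
Since $g$ is even, $\int g(F^0)=\Gamma$. A coefficient $F_k^0$ can be nonzero only if $k$ consists of an entry $n\in\mathbb Z$ for $\xi$, a vector $l\in\mathbb Z^D$ for one $y^j$, and zeros. In that case
$$F_k^0=\frac1\ell\,\hat v_j(k\cdot\omega^0)\prod_is_{l_i},\qquad k\cdot\omega^0=\frac{2\pi}\ell\Big(n+\sqrt2\sum_il_i\Big).$$
In particular, $|F_k^0|\le(2/\pi)^D$.

Regard the $l_i$ as independent random variables with law $|s_l|^2$. For $\varphi\in C_c(\mathbb R)$ we have
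$$\sum_k|F_k^0|^2\varphi(k\cdot\omega^0)=\mathbb E\,\Phi\Big(\sqrt2\sum_il_i\Big),\qquad\Phi(t):=\frac1\ell\sum_{n\in\mathbb Z}(S\varphi)\Big(\frac{2\pi(n+t)}\ell\Big).$$
The function $\Phi$ is continuous with period one. Since $|\mathbb Ee^{2\pi ip\sqrt2\,l_1}|<1$ for all integers $p\ne0$, its argument becomes equidistributed modulo one. Hence the expectation tends to $\int_0^1\Phi=\frac1{2\pi}\int S\varphi$. In particular, the modes with $k\cdot\omega^0=0$ carry vanishing mass.

By Parseval's identity in $\xi$, the modes in which no $l_i$ equals $\pm1$ carry mass at most $(1-8/\pi^2)^D$. All other $k$ are primitive, so those among them with $k\cdot\omega^0>0$ are pairwise linearly independent. We let $\Lambda$ be a finite set of such $k$ with $F_k^0\neq0$ that captures their mass up to $1/D$. ∎

Next we prescribe the bandwidth of each mode. The following lemma and its proof adapt the spreading construction in [12, Section 4].

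**Lemma 6** *Let $F^0$ and $\Lambda\subset\mathbb Z^{d_0}$ be as in Lemma 5, let $B_k>0$ for $k\in\Lambda$, and let $\eta>0$. Then there are a trigonometric polynomial $F:\mathbb T^d\to[-1,1]$, a vector $\kappa\in\mathbb R^d$, and finite sets $\Lambda_k\subset\{k\}\times\mathbb Z^{d-d_0}$ such that*
$$\sum_{n\in\Lambda_k}|n\cdot\kappa|=B_k\qquad\text{and}\qquad\frac{|F_n|^2}{|n\cdot\kappa|}=\frac{|F_k^0|^2}{B_k}\quad(n\in\Lambda_k)\tag{10}$$
*hold up to factors in $(1-\eta,1+\eta)$. Moreover, $\|F\|_{L^2}\le\|F^0\|_{L^2}$ and $|\int g(F)-\int g(F^0)|<\eta$.*

*Proof* Choose $\kappa^0$ with $k\cdot\kappa^0\ne0$ for all $k\in\Lambda$. For each $j\in\Lambda$ choose a vector $z_j^0\perp j$ that is not orthogonal to any other member of $\Lambda$. Let $z_j:=z_j^0+\epsilon t_jj$ with $t_j>0$. Then
$$\epsilon^{-1}|k\cdot\kappa^0|\prod_{j\in\Lambda}|k\cdot z_j|\ \to\ t_k|k|^2|k\cdot\kappa^0|\prod_{j\ne k}|k\cdot z_j^0|\qquad\text{as }\epsilon\downarrow0.$$
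Choose the $t_k$ so that these limits equal $B_k$, and fix a small $\epsilon$.

Let $p:=\#\Lambda$. For $y\in[0,2\pi)^\Lambda$ and large $L$ put
$$\tilde F(\theta,y):=F^0\Big(\theta+\frac L{4\pi}\sum_jz_jy_j^2\Big),\qquad\kappa:=(\epsilon^{-1}L^{-p}\kappa^0,0).$$
Let $\Lambda_k$ consist of all $(k,l)$ with $l_j/(L\,k\cdot z_j)\in[\delta,1-\delta]$ for every $j$, and abbreviate $N_k:=L^p\prod_j|k\cdot z_j|$. As $L\to\infty$ we have $\#\Lambda_k\sim(1-2\delta)^pN_k$. By (2), $|\tilde F_n|^2\sim|F_k^0|^2/N_k$ uniformly on $\Lambda_k$. Hence $\tilde F$ satisfies (10) for small $\delta$ and large $L$.

The function $\tilde F$ has the same distribution as $F^0$. A Fejér mean $F$ of $\tilde F$ of sufficiently high order therefore has all required properties. ∎

For a real trigonometric polynomial $F$ and vectors $\theta,\omega,\kappa$ we consider the *block*
$$u(t)=\mu F\big(\theta+\omega t+\tfrac12\kappa\mu^2t^2\big),\qquad|t|<\frac\sigma{2\mu^2}.\tag{11}$$
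Its mode $n$ sweeps the interval $I_n:=n\cdot\omega+\sigma|n\cdot\kappa|\,[-\frac12,\frac12]$. We set $d_n:=\pi|F_n|^2/(2|n\cdot\kappa|)$ if $n\cdot\kappa\neq0$, and $d_n:=0$ otherwise.

**Lemma 7** *Let the intervals $I_n$ with $F_n\ne0$ be pairwise disjoint, and let $x$ not be an endpoint of any of them. As $\mu\to0$, the profile of* (11) *at $x$ tends to $1-e^{-d_n}$ if $x\in I_n$, and to zero if $x$ lies in none of these intervals.*

*Proof* In the time variable $s=\mu t$ we have $q=-\frac i2\sum_nF_ne^{i\phi_n}$ on $|s|<\sigma/(2\mu)$, where
$$\phi_n'(s)=(n\cdot\omega-x)/\mu+(n\cdot\kappa)s.$$
If $x\notin I_n$, then all integrals of $e^{i\phi_n}$ over intervals are $O(\mu)$ by the first derivative test. If this holds for every $n$, part 1) of Lemma 1 gives $b=O(\mu)$.

If $x\in I_n$, then $\phi_n'$ has a zero whose distance from both endpoints is of order $1/\mu$. We move this zero to the origin. The first derivative test provides primitives of $q$ of size $O(1/|s|)$ on both sides. Part 2) of Lemma 1 applies with $|\rho|=|F_n|/2$ along every sequence on which $e^{i\phi_n(0)}$ converges. This proves the claim. ∎

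### 4.2 Convergence of the optimal values

**Theorem 2** *Let Assumption 1 and* (9) *hold. Then:*

1) *For $\mu<1$, every admissible $u$ satisfies*
$$J(u)\ge m_\infty-\tfrac12\|p_{\sqrt\mu}*\chi-\chi\|_{L^1(\mathbb R)}-\tfrac12\tau\sqrt\mu\,|\Omega_{\rm in}|.$$

2) *Let $(S,\Gamma)\in\mathcal S$, and let $c$ be even and measurable with $0\le c\le\tau S/4$. Then there are admissible pulses $u_\mu$ with $P_{u_\mu}\to1-e^{-c}$ in $L^1(\Omega)$ and $\Gamma_{u_\mu/\mu}\to\Gamma$ as $\mu\to0$.*

3) *The global optimal value of* (OCP) *converges to $m_\infty$ as $\mu\to0$.*

*Proof* **Proof of 1):** Let $v:=u/\mu$, $y:=\sqrt\mu$, and $S:=p_y*S_v$. Cut $(0,T)$ at the points of a Poisson process of rate $y$. This splits $v$ into pieces $v_j$ of lengths $\ell_j$. Two times $s,t$ lie in the same piece with probability $e^{-y|t-s|}$, so
$$(S,\Gamma_v)=\mathbb E\sum_j\frac{\ell_j}T(S_{v_j},\Gamma_{v_j})\in\mathcal S.$$
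By (3), $\tau S/4\ge p_y*c_u-\tau\sqrt\mu/2$. Since $r\mapsto e^{-2r}$ is decreasing, convex, and 2-Lipschitz on $[0,\infty)$, Jensen's inequality gives
$$e^{-\tau S/2}\le p_y*(1-P_u)^2+\tau\sqrt\mu.$$
Integration over $\Omega_{\rm in}$ yields the claim.

**Proof of 2):** *Reduction.* By a diagonal argument, it suffices to approximate the pair $(1-e^{-c},\Gamma)$ to any given accuracy for all small $\mu$. Convex weights can be approximated by repeating pieces, and $c$ can be replaced by $\min\{c,\tau S/4\}$ when $S$ is perturbed. Hence we may assume that $(S,\Gamma)$ has the form in Lemma 5, so that $S$ is continuous.

The case $S=0$ is trivial. Otherwise we may further assume that $c=\sum_ic_i\chi_{U_i}$ on $(0,\infty)$, with finitely many disjoint compact intervals $U_i$ and
$$0<c_i<\frac\tau4\min_{U_i}S.$$
Let $U:=\bigcup_iU_i\subset[x_0,x_1]$ with $x_0>0$ and $|U|>0$.

Fix $\eta\in(0,1)$ so small that the $3\eta$-neighborhoods of the $U_i$ are disjoint and lie in $(0,\infty)$. Below, $C$ is independent of $\eta$ and $\mu$. Choose $\delta\in(0,1)$ and then $h\in(0,\eta)$ with
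$$(e^\delta-1)(x_1+\eta)<\eta,\qquad8h\le(\delta-1+e^{-\delta})x_0.\tag{12}$$
Partition $U$ into finitely many intervals of positive length at most $h$, which we call cells.

*Choice of the modes.* We use Lemma 5 with large $D$. For $k\in\Lambda$ with $k\cdot\omega^0\in U_i$ let $B_k:=\pi|F_k^0|^2/(2c_i)$. For a cell $B\subset U_i$ we have
$$\sum_{k\in\Lambda,\ k\cdot\omega^0\in B}\tau B_k\ \to\ \frac\tau{4c_i}\int_BS>|B|,$$
and the summands tend to zero uniformly. In each cell we can therefore select *active* modes whose sum lies in $((1-\eta)|B|,|B|)$. The other $k\in\Lambda$ are called *idle*. For them we choose new numbers $B_k>0$ with $\sum\tau B_k<\eta$.

Now apply Lemma 6 with a sufficiently small tolerance. A mode $n\in\Lambda_k$ inherits its type and its cell from $k$. Modes of $F$ that lie in no $\pm\Lambda_k$ are called *residual*. The active modes are pairwise linearly independent, and the following properties hold.

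- (a) The sum of $\tau|n\cdot\kappa|$ over the active modes of a cell $B\subset U_i$ lies in $((1-\eta)|B|,|B|)$, and these modes satisfy $|d_n-c_i|<\eta$.
- (b) The sum of $\tau|n\cdot\kappa|$ over the idle modes is less than $\eta$.
- (c) The sum of $|F_n|^2$ over the residual modes is less than $\eta$, and $|\int g(F)-\Gamma|<\eta$.

For (c) we have used that, by (10), the set $\Lambda_k$ carries almost the mass $|F_k^0|^2$.

*Packing.* Choose a small closed ball near $(\omega^0,0)$ such that two conditions hold for all $\omega'$ in it. First, the numbers $n\cdot\omega'$ with $F_n\ne0$ are distinct. Second, $|n\cdot\omega'-k\cdot\omega^0|\le h$ for all active $n\in\Lambda_k$. Let $\omega'$ be uniform in this ball, and let $s$ be independent and uniform in $[0,\delta]$. Let $\varrho$ be $\tau$ times the density of $e^s\omega'$.

We apply Lemma 8 of Appendix A to $\varrho$ and the active modes, with widths $|n\cdot\kappa|$. To verify its hypothesis, fix $\omega'$. The density of $e^sn\cdot\omega'$ at $x$ equals $1/(\delta x)$ if $n\cdot\omega'\in[xe^{-\delta},x]$, and zero otherwise. The active modes with this property belong to cells contained in $[xe^{-\delta}-2h,x+2h]$, and there are none for $x<x_0/2$. By (a) and (12), the load is at most
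$$\frac{x(1-e^{-\delta})+4h}{\delta x}\le1.$$
This bound persists after averaging over $\omega'$.

We obtain vectors $\omega_j$ and arbitrarily small lengths $\sigma_j<\eta$ with $\sum_j\sigma_j=\tau$. Let $I_{jn}$ be the intervals of the corresponding blocks (11). The measure of the union of the active intervals falls short of the sum of their lengths by at most $\eta$. If the $\sigma_j$ are small enough, the intervals within each block are disjoint. By (12), the active intervals that stem from $U_i$ then lie in its $3\eta$-neighborhood.

In view of (a) and (b), there is a set of measure at most $C\eta$ outside of which every $x>0$ has the following properties.

- It is no endpoint, and it lies in no interval of an idle mode or of the negative of one.
- If $x\in U_i$, it lies in exactly one active interval, and this interval stems from $U_i$.
- If $x\notin U$, it lies in no active interval.

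The intervals of the negatives of active modes lie in $(-\infty,0)$.

*The pulse.* Concatenate the blocks with independent uniform phases $\theta_j\in\mathbb T^d$, and multiply them by independent random signs. The resulting pulse $u$ is admissible. The time average of $g(u/\mu)$ over each block has expectation $\int g(F)$. Independence and $\sigma_j<\eta$ give
$$\mathbb E|\Gamma_{u/\mu}-\Gamma|\le C\sqrt\eta.$$

Let $r:=\sum_j\sum_{n\text{ residual}}d_n\chi_{I_{jn}}$. Then $\int r\le\pi\tau\eta/2$ by (c). By the first identity in (1), averaging over the signs gives $\mathbb E|b|^2\le\sum_j|b_j|^2$ for any product of consecutive blocks.

Let $x>0$ be outside the exceptional set. If $x\in U$, we split the pulse into the block whose active interval contains $x$, the part before it, and the part after it. If $x\notin U$, no splitting is needed. In both cases Lemma 7, (a), and (1) yield
$$\limsup_{\mu\to0}\ \mathbb E\,\big|P_u(x)-(1-e^{-c(x)})\big|\le\eta+4\sqrt{r(x)}.$$
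We integrate over $\Omega$, using evenness and the Cauchy–Schwarz inequality, and find
$$\limsup_{\mu\to0}\ \mathbb E\Big(\|P_u-(1-e^{-c})\|_{L^1(\Omega)}+|\Gamma_{u/\mu}-\Gamma|\Big)\le C\sqrt\eta.$$
Since $\eta$ is arbitrary, suitable realizations prove 2).

**Proof of 3):** The lower bound follows from 1). For the upper bound apply 2) with $c=\chi\,\tau S/4$. Profiles are bounded, so convergence in $L^1(\Omega)$ implies convergence in $L^2(\Omega)$. ∎

*Remark 2* The stop band $\Omega\setminus\Omega_{\rm in}$ does not appear in (L), although a saturated real pulse has harmonics there. The idle modes deposit this energy on a set of spins of arbitrarily small measure. This relies on the tracking term being an integral.

## 5 Application to time-optimal pulse design

For $\varepsilon\in(0,\frac14]$ let $T^*$ be the infimum of the durations of real pulses with $|u|\le\mu$ and $\|P_u-\chi\|_{L^2(\Omega)}^2\le\varepsilon^2|\Omega_{\rm in}|$. For such a pulse, Jensen's inequality shows that the mean of $c_u$ over $\Omega_{\rm in}$ is at least $\log(1/\varepsilon)$. By Lemma 2,
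$$T^*\ge T_E:=\frac{2|\Omega_{\rm in}|}{\pi\mu^2}\log\frac1\varepsilon.$$

We begin with many slices at arbitrary positions.

**Corollary 2** *Let part 1) of Assumption 1 hold. Suppose that $\Omega_{\rm in}$ consists of $N$ disjoint open intervals of length $\Delta$ and that $\Omega_{\rm in}+\Delta\subset\Omega\setminus\Omega_{\rm in}$. Then*
$$\max\Big\{\frac1{2\Delta},\,T_E\Big\}\le T^*\le\frac{C'_\varepsilon}\Delta+C\log(1/\varepsilon)\,T_E,$$
*where $C$ is absolute and $C'_\varepsilon$ depends only on $\varepsilon$.*

*Proof* For $x\in\Omega_{\rm in}$, Lemma 2 gives $1\le|P_u-\chi|(x)+|P_u-\chi|(x+\Delta)+T\Delta$. Averaging over $\Omega_{\rm in}$ yields $1\le2\varepsilon+T\Delta$, which completes the lower bound.

For the upper bound let $P:=(1-\varepsilon/2)\chi$. Then $\mathcal E(P)=\frac2\pi N\Delta\log(2/\varepsilon)$ and $\mathrm{TV}(P)\le2N$. Apply Theorem 1 with tolerance $\varepsilon^3/16$. If $T\ge C'_\varepsilon/\Delta$, then $\|P_u-P\|_{L^2}^2\le\varepsilon^2N\Delta/4$, so the required accuracy is reached. If also $T\ge C\log(1/\varepsilon)T_E$, then $|u|\le\mu$. ∎

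For one centered slice, as in [9], Theorem 2 determines the constant within narrow bounds. Here $\zeta$ denotes the Riemann zeta function.

**Corollary 3** *Let part 1) of Assumption 1 hold with $\Omega_{\rm in}=(-B,B)$, and fix $\varepsilon$. Then*
$$\Big(\frac34+\frac1\pi\Big)\Big(1-\frac{0.03}{\log(1/\varepsilon)}\Big)\le\liminf_{\mu\to0}\frac{T^*}{T_E}\le\limsup_{\mu\to0}\frac{T^*}{T_E}\le\frac{\pi^2}{7\zeta(3)}.$$
*The two constants are $\frac34+\frac1\pi\approx1.068$ and $\pi^2/(7\zeta(3))\approx1.173$.*

*Proof* We use Theorem 2 with $\alpha=\beta_0=0$.

For the upper bound let $v(t):=\operatorname{sign}\cos(\omega t+\theta)$ on $(0,\ell)$, with $\omega\in(0,B)$ and $\theta\in\mathbb T$ independent and uniform. Then $\mathbb ES_v$ is the convolution of a Fejér kernel with
$$S:=\frac8{\pi B}\sum_{k=1,3,5,\dots}k^{-3}\chi_{(-kB,kB)}.$$
Letting $\ell\to\infty$ shows that $(S,0)\in\mathcal S$. On $\Omega_{\rm in}$ we have $S=7\zeta(3)/(\pi B)$. Hence $m_\infty<\frac12\varepsilon^2|\Omega_{\rm in}|$ whenever $\tau>\mu^2T_E\,\pi^2/(7\zeta(3))$.

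For the lower bound let $s:=\pi/(2B)$ and $\varphi(x):=\frac14(3+2\cos sx-\cos2sx)$. Then $0\le\varphi\le\frac98$, and the mean of $\varphi$ over $\Omega_{\rm in}$ is $\bar\varphi:=\frac34+\frac1\pi$. For any $v:(0,\ell)\to[-1,1]$,
$$\frac1{2\pi}\int_{\mathbb R}\varphi S_v=\frac1{4\ell}\int_{\mathbb R}\Big(3v(t)^2+v(t-s)v(t)+v(t)v(t+s)-v(t-s)v(t+s)\Big)dt.$$
The integrand vanishes outside $[0,\ell]$. It is at most $4$, since $z_1z_2+z_2z_3-z_1z_3\le1$ on $[-1,1]^3$. Thus $\int_{\Omega_{\rm in}}\varphi S\le2\pi$ on all of $\mathcal S$. Jensen's inequality with weight $\varphi$ gives
$$\frac{2m_\infty}{|\Omega_{\rm in}|}\ge\frac89\,\bar\varphi\,\exp\Big(-\frac{\pi\tau}{\bar\varphi\,|\Omega_{\rm in}|}\Big).$$
If $\tau>\liminf\mu^2T^*$, the left-hand side is at most $\varepsilon^2$ by Theorem 2. The claim follows from $\frac12\log\frac9{8\bar\varphi}<0.03$. ∎

## 6 Conclusions

We have related the global optimum of box-constrained pulse design to two convex problems. Without the sparsity term, the energy relaxation is accurate up to a tolerance and a constant factor in the duration, uniformly over all symmetric slice patterns with time-bandwidth product at least one. For fixed slices, the spectral relaxation is exact in the limit (9), including the sparsity term.

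Both results concern mean square errors of a phase-insensitive profile. We have not estimated $C_\varepsilon$, and part 2) of Theorem 2 comes without a rate. The results therefore do not show that the constructed pulses are competitive at the small time-bandwidth product used in [9]. The lower bound from (C) and the one in part 1) of Theorem 2 require no limit and can be compared with the output of any local solver.

## A Packing of frequency intervals

The next lemma plays the role of the signed interval packing lemma stated in [12], but it allows a nonuniform distribution of frequencies. Its proof is a continuous form of the Rödl nibble [15, 16].

Let $n_1,\dots,n_p\in\mathbb R^d\setminus\{0\}$ be pairwise linearly independent, let $h_i>0$ be widths, and let $H:=\sum_ih_i$. For a bounded Borel function $\varrho\ge0$ with compact support in $\mathbb R^d$, let $\varrho_i$ be the density of the image of $\varrho\,d\omega$ under $\omega\mapsto n_i\cdot\omega$. The *load* of $\varrho$ is $L_\varrho:=\sum_ih_i\varrho_i$.

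**Lemma 8** *Let $L_\varrho\le1$ a.e., $\tau:=\int\varrho>0$, and $\eta>0$. Then there are finitely many $\omega_j$ with $\varrho(\omega_j)>0$ and numbers $\sigma_j\in(0,\eta)$ with $\sum_j\sigma_j=\tau$ such that the union of the intervals $n_i\cdot\omega_j+\sigma_jh_i[-\frac12,\frac12]$ has measure at least $H\tau-\eta$.*

*Proof* **One round.** Fix $\epsilon\in(0,1)$ and write $L:=L_\varrho$. Take the $\omega_j$ from a Poisson process with intensity $\epsilon\varrho/\sigma$, give all of them the length $\sigma$, and let $\mathcal C$ be the union of their intervals. Unless stated otherwise, limits are in probability as $\sigma\to0$. The sum of the $\sigma_j$ tends to $\epsilon\tau$.

A point $x$ is uncovered if and only if the process avoids the slabs $\{|n_i\cdot\omega-x|\le\sigma h_i/2\}$. If $x$ is a Lebesgue point of all $\varrho_i$, the $i$th slab has $\varrho$-mass $\sigma h_i\varrho_i(x)+o(\sigma)$. Slabs with different $i$ intersect in mass $O(\sigma^2)$. Slabs with the same $i$ and different $x$ are eventually disjoint. Hence the bounded random function $\Xi:=e^{\epsilon L}\chi_{\mathbb R\setminus\mathcal C}$ satisfies
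$$\mathbb E\,[\Xi(x_1)\cdots\Xi(x_r)]\to1\qquad\text{for distinct Lebesgue points }x_1,\dots,x_r.\tag{13}$$
Computing first and second moments with (13), and using $L\le1$, we obtain
$$|\mathcal C\cap\{L>0\}|\to\int(1-e^{-\epsilon L})\ge(1-e^{-\epsilon})H\tau.\tag{14}$$

**The remaining density.** Let $\tilde\varrho(\omega):=(1-\epsilon)\varrho(\omega)\prod_i\Xi(n_i\cdot\omega)$. The same moment computation shows $\int\tilde\varrho\to(1-\epsilon)\tau$. Moreover,
$$\tilde\varrho_i(x)=(1-\epsilon)\,\Xi(x)\,\frac1{|n_i|}\int_{n_i\cdot\omega=x}\varrho(\omega)\prod_{l\ne i}\Xi(n_l\cdot\omega)\,d\mathcal H^{d-1}(\omega).$$
For a.e. $x$ and a.e. pair $\omega,\omega'$ in this hyperplane, the numbers $n_l\cdot\omega$ and $n_l\cdot\omega'$ with $l\ne i$ are distinct Lebesgue points. This follows from pairwise linear independence and Fubini's theorem. By (13), the normalized integral tends to $\varrho_i(x)$ in mean square. Dominated convergence yields
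$$\mathbb E\,\|L_{\tilde\varrho}-(1-\epsilon)\Xi L\|_{L^1}\to0.$$
Since $(1-\epsilon)\Xi L\le(1-\epsilon)e^\epsilon<1$, the measure of $\mathcal O:=\{L_{\tilde\varrho}>1\}$ tends to zero.

Define $\varrho'$ by setting $\tilde\varrho$ to zero wherever some $n_i\cdot\omega$ lies in $\mathcal O$. Then $L_{\varrho'}\le1$ a.e. The $\tilde\varrho_i$ are uniformly bounded, so $\int\varrho'\to(1-\epsilon)\tau$. Furthermore, $\varrho'$ vanishes wherever $\varrho$ does and wherever some $n_i\cdot\omega$ lies in $\mathcal C$.

**Iteration.** We fix a small $\sigma<\eta$ and a realization close to all these limits, and repeat the round with $\varrho'$. The load in each round vanishes a.e. on all sets covered earlier, so the contributions (14) add up. Up to arbitrarily small errors, after $R$ rounds the $\sigma_j$ sum to $(1-(1-\epsilon)^R)\tau<\tau$, and the covered measure is at least
$$\frac{1-e^{-\epsilon}}\epsilon\,\big(1-(1-\epsilon)^R\big)H\tau.$$
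For small $\epsilon$ and large $R$ this exceeds $H\tau-\eta$. Finally, we add further points with $\varrho(\omega_j)>0$ and $\sigma_j<\eta$ until $\sum_j\sigma_j=\tau$. ∎
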